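\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\myparagraph}[1]{\smallskip\noindent {\bf #1.}}
\newcommand{\Str}{\mathsf{S}}
\newcommand{\SA}{\mathsf{SA}}
\newcommand{\ISA}{\mathsf{ISA}}
\newcommand{\LCP}{\mathsf{LCP}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\sig}{\operatorname{sig}}
\newtheorem{theorem}{Theorem}[section]

\title{Randomized Linear-Work Parallel Construction of\\ Suffix Trees over Integer Alphabets via Wavelet Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known parallel algorithms for building the suffix tree of a length-$n$ string over a polynomial-size integer alphabet need either super-linear work or polynomial depth. We give a Las Vegas algorithm that takes $O(n)$ work and $O(\log n)$ depth with high probability, in a model with concurrent writes. The same bounds follow for the LZ77 factorization and for longest common substrings. The algorithm also yields the suffix array and a compressed suffix array, for an order of the alphabet that it chooses at random. For the natural order, we show that suffix sorting is equivalent to sorting $O(\log n)$-bit integers, up to randomized $O(n)$ work and $O(\log n)$ depth.

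We replace the stable integer sorts of earlier algorithms with two new routines. The first is deterministic. Given the shape and codewords of a wavelet tree of any degree and height on $m$ elements, it computes the $N$ entries of the nodes in $O(N+m\log m)$ work and $O(\log N)$ depth. The second sorts all substrings of a given length $O(\log n)$, under the random order, in linear work and logarithmic depth with high probability.
\end{abstract}

\section{Introduction}
The \emph{suffix tree}~\cite{Weiner} of a string is the compacted trie of its suffixes. Together with the suffix array and its compressed versions~\cite{GV,Sadakane}, it underlies much of text indexing and compression. The \emph{wavelet tree}~\cite{GGV} first appeared as a component of such an index, and Kempa and Kociumaka~\cite{KK} showed that it is also a tool for building one.

Sequentially, the suffix tree of a string of length $n$ can be built in $O(n)$ work over any \emph{integer alphabet}, that is, when the symbols are integers bounded by a polynomial in $n$~\cite{Farach}. In parallel, Apostolico et al.~\cite{AILSV} obtained $O(n\log n)$ work and $O(\log n)$ depth.\footnote{Logarithms are binary.} Linear work and polylogarithmic depth were achieved for constant-size alphabets by Sahinalp and Vishkin~\cite{SV}, Hariharan~\cite{Hariharan}, and Farach and Muthukrishnan~\cite{FM}. For integer alphabets, the suffix array algorithm of K\"arkk\"ainen et al.~\cite{KSB} and the conversion of Shun and Blelloch~\cite{SB} give either $O(n\log\log n)$ work and $O(\log^2 n)$ depth, or linear work and $O(n^\epsilon)$ depth for a constant $\epsilon>0$.

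These two options come from \emph{stable integer sorting}. For keys of polynomial size, it can be done in $O(n\log\log n)$ work and logarithmic depth~\cite{Bhatt,Raman}, or in linear work and $O(n^\epsilon)$ depth. The sorting-based wavelet tree algorithms of Shun~\cite{Shun}, which are our starting point, come in two versions for the same reason. That paper also gives a domain-decomposition algorithm that does not sort, but its depth at the same work grows linearly with the alphabet size.

This paper shows that suffix trees can be built without general stable sorting. Our main result (Theorem~\ref{thm:main}) is a Las Vegas algorithm for integer alphabets that uses concurrent writes and takes $O(n)$ work and $O(\log n)$ depth with high probability. This extends the bounds of~\cite{FM} from binary strings to the setting of Farach's sequential theorem. To our knowledge, it is the first algorithm for this setting with linear work and polylogarithmic depth.

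The algorithm sorts the suffixes under an order of the alphabet that it picks at random. The order does not affect the suffix tree, apart from the left-to-right arrangement of siblings. It also does not affect pattern matching, the LZ77 factorization, or longest common substrings. If the natural order is required, one additional integer sort suffices, and we show that this sort cannot be avoided (Theorem~\ref{thm:order}). We do not improve the bounds for integer sorting itself.

We follow the reduction of~\cite{KK} from suffix sorting to wavelet tree construction. Over a large alphabet it leaves two problems. First, the wavelet tree has unbounded degree and height. We apply domain decomposition at all scales at once, and locate the nodes that need merging without visiting the others. Given the shape and the codewords, this produces the $N$ entries of a tree on $m$ elements in $O(N+m\log m)$ work, which is linear if codewords have average length $\Omega(\log m)$. It uses one word per entry, so it does not compete with the packed bounds of~\cite{Shun} for small degrees. Second, we must sort $n$ substrings that occupy $\Theta(\log n)$ words each, with constant work per substring. Here we use the overlap between consecutive substrings, together with the random order. Table~\ref{table:bounds} compares the bounds.

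\begin{table}[t]
\footnotesize
\centering
\begin{tabular}{llll}
\toprule
Structure & Algorithm & Work & Depth\\ \midrule
Suffix tree, & \cite{Hariharan} & $O(n)$ & $O(\log^4 n)$\\
constant alphabet & \cite{SV} & $O(n)$ & $O(\log^2 n)$\\
 & \cite{FM}$^*$ & $O(n)$ & $O(\log n)$\\ \midrule
Suffix tree, & Sequential~\cite{Farach} & $O(n)$ & --\\
integer alphabet & \cite{AILSV} & $O(n\log n)$ & $O(\log n)$\\
 & \cite{KSB,SB} with~\cite{Bhatt,Raman} & $O(n\log\log n)$ & $O(\log^2 n)$\\
 & \cite{KSB,SB} & $O(n)$ & $O(n^\epsilon)$\\
 & \textbf{This paper}$^*$ & $O(n)$ & $O(\log n)$\\ \midrule
LZ77 factorization, & \cite{SZ} with~\cite{Bhatt,Raman} & $O(n\log\log n)$ & $O(\log^2 n)$\\
integer alphabet & \cite{SZ} & $O(n)$ & $O(n^\epsilon)$\\
 & \textbf{This paper}$^*$ & $O(n)$ & $O(\log n)$\\ \midrule
Wavelet tree entries, & Sorting the entries~\cite{Bhatt,Raman} & $O(N\log\log N)$ & $O(\log N)$\\
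given shape and codewords & \textbf{This paper} & $O(N+m\log m)$ & $O(\log N)$\\
\bottomrule
\end{tabular}
\caption{Selected earlier bounds and the bounds of this paper. Bounds marked $*$ hold with high probability. The sort of~\cite{Raman} is randomized, and that of~\cite{Bhatt} uses super-linear space.}
\label{table:bounds}
\end{table}

\section{Preliminaries}\label{sec:prelims}
We use the \emph{work-depth model}~\cite{JaJa} on a shared memory with concurrent reads and arbitrary concurrent writes. The work is the total number of operations and the depth is the number of parallel steps. Words have $\Theta(\log n)$ bits. Arithmetic on words and drawing a random word take unit work. An event holds \emph{with high probability} (w.h.p.) if its probability can be made at least $1-n^{-c}$, for any constant $c$, by adjusting constants. We assume that $n$ is sufficiently large.

The input is a string $T[0..n)$ over an integer alphabet. Its last symbol $\$$ occurs nowhere else, which is arranged by appending such a symbol. We read indices modulo $n$ and write $T_i$ for the infinite string $T[i]T[i+1]\cdots$. Two of these strings differ no later than the first $\$$ in either, so they compare exactly as the ordinary suffixes do. The \emph{$k$-gram at $i$} is $T[i..i+k)$. For an order $\prec$ on the symbols, the \emph{suffix array} $\SA$ lists the positions $i\in[0,n)$ by increasing $T_i$, and $\ISA$ is its inverse. The length of the longest common prefix of $T_{\SA[r-1]}$ and $T_{\SA[r]}$ is $\LCP[r]$.

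A \emph{shape} is a rooted tree, given by its child lists. Let $\Str[0..m)$ be a sequence of its nodes. The \emph{codeword} of $x$ is the array of nodes on the path from the root to $\Str[x]$. The \emph{wavelet tree} of $\Str$ assigns to each node $v$ the increasing list $L_v$ of all $x$ whose codeword contains $v$. We assume that no list is empty, and let $N=\sum_v|L_v|$. The usual representation stores, for each $x\in L_v$, the child into which the codeword continues. This is obtained from $L_v$ in constant work per entry.

\myparagraph{Known primitives} The following take $O(n)$ work and $O(\log n)$ depth on inputs of size $O(n)$. The first two are deterministic, and the bounds for the others hold w.h.p.
\begin{enumerate}
\item Prefix sums, list ranking, Euler tours of ordered trees, all nearest smaller values, and preprocessing for constant-work range minimum and lowest common ancestor queries~\cite{JaJa,BSV}.
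\item Building the compacted trie of a sorted list of strings from the common prefix lengths of neighbors, by way of a Cartesian tree~\cite{BSV,SB}.
\item \emph{Unstable sorting} of integers smaller than $n\log^{O(1)}n$~\cite{RR}.
\item \emph{Hashing} a multiset of $O(\log n)$-bit keys~\cite{BH,GMV}. The table supports lookups in constant work, and gives distinct keys distinct \emph{names} in a range of size $O(n)$.
\item Building the suffix tree of a binary string~\cite{FM}. An Euler tour then gives its suffix array.
\end{enumerate}
We also use Cole's merge sort~\cite{Cole}. On $m$ keys it takes $O(m\log m)$ work and $O(\log m)$ depth, and computes the sorted list at every node of the balanced merge tree.

\myparagraph{Small arrays} An array of $g\le\log^{O(1)}n$ keys of $O(\log n)$ bits can be sorted in $O(g)$ work and $O(\log n)$ depth. If $g=O(\log n)$, we sort sequentially with a dynamic fusion tree~\cite{PT}, whose operations take constant work at this size. Otherwise we use columnsort~\cite{Leighton}. After padding by a constant factor, it reduces the problem to four rounds of sorting disjoint subarrays of length $O(g^{2/3})$, with fixed permutations in between. A constant number of levels of this reduction reaches the first case.

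\myparagraph{Staircases} Let $f\colon[0,n)\to[0,2n]$ be a non-decreasing integer function for which $f(i)\ge t$ can be tested in constant work. Then all values of $f$ can be computed in $O(n)$ work and $O(\log n)$ depth, as in parallel merging. Consider the walk that starts at $(0,0)$. From $(i,t)$ it moves to $(i,t+1)$ if $f(i)\ge t+1$, and otherwise it records $f(i)=t$ and moves to $(i+1,t)$. It has at most $3n$ steps. After $s$ steps it is at $(i,s-i)$, where $i$ is the least index with $f(i)\ge s-i$. We find this point by binary search for every multiple $s$ of $\lceil\log n\rceil$, and run the pieces of the walk in parallel.

\myparagraph{Fingerprints} We use polynomial fingerprints~\cite{KR} with a random evaluation point, modulo a sufficiently large prime $Q=n^{O(1)}$. After a prefix sum, the fingerprint of any substring of length at most $n$ takes constant work. W.h.p.\ no two different substrings of the same length have the same fingerprint. We assume this event throughout, and verify the final output in Section~\ref{sec:tree}.

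\myparagraph{Choosing a hash function} A \emph{hash function} $\eta$ is a random polynomial of degree at most $4$ modulo $Q$, which we apply to a string through its fingerprint. Its values on any five different substrings of one length are independent and uniform.

Suppose that $\eta$ marks an expected fraction at most $\delta\ge1/\log^{O(1)}n$ of the positions, and that a mark can be tested in polylogarithmic work and $O(\log n)$ depth. Then within the same bounds we can find an $\eta$ that w.h.p.\ marks a fraction at most $8\delta$. We draw $\Theta(\log n)$ candidates, test each on $s=\Theta(\delta^{-1}\log n)$ random positions, and keep one with the fewest hits. By Markov's inequality, w.h.p.\ some candidate marks a fraction at most $2\delta$. By Chernoff bounds, w.h.p.\ it has at most $4\delta s$ hits, while every candidate with a fraction above $8\delta$ has more.

\section{Review of Suffix Sorting with Synchronizing Sets}\label{sec:review}
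This section presents the reduction of Kempa and Kociumaka~\cite{KK}. The ideas are theirs. Our definition of the sampled positions differs slightly from their synchronizing sets, so we include proofs. Fix an order $\prec$ and let $\tau=3\lceil\log n\rceil$.

\myparagraph{Periodic positions} A position is \emph{periodic} if its $\tau$-gram has a period of at most $\tau/3$. We use the following fact.
\begin{itemize}
\item[(P)] If a string has shortest period $p\le\tau/3$, then so does each of its substrings of length at least $2\tau/3$.
\end{itemize}
Indeed, if the substring had a period $p'<p$, then by the periodicity lemma~\cite{FW} it would have period $\gcd(p,p')$, and so would the whole string.

By (P), periodic positions $i<j\le i+\tau/3$ have the same shortest period $p$. Hence $T[i..j+\tau)$ has period $p$, and all positions between $i$ and $j$ are periodic. A $\tau$-gram that contains $\$$ is not periodic.

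\myparagraph{Anchors} Let $\id(i)$ be the value of a hash function on the $\tau$-gram at $i$. Position $i$ is an \emph{anchor} if
\begin{itemize}
\item[(a)] $i+\tau-1$ is periodic and $i+\tau$ is not, or
\item[(b)] none of $i,\ldots,i+\tau$ is periodic, and the minimum of $\id$ over these positions is attained at $i$ or at $i+\tau$.
\end{itemize}
Whether $i$ is an anchor depends only on the $2\tau$-gram at $i$. Anchors are also dense away from periodic positions:
\begin{itemize}
\item[(D)] If no position in $[i,i+2\tau)$ is periodic, then $[i,i+\tau)$ contains an anchor.
\end{itemize}
To see this, let $j$ minimize $\id$ over $[i,i+2\tau)$. If $j<i+\tau$, then $j$ satisfies (b), and otherwise $j-\tau$ does. If a periodic position exists, then so does an anchor of type (a). Thus there is always at least one anchor.

The expected number of anchors in $[0,n)$ is $O(n/\tau)$. Anchors of type (a) are more than $\tau/3$ apart, by the consequence of (P) above. For type (b), we use the usual moment argument for min-wise hashing~\cite{Indyk}. Suppose that none of $i,\ldots,i+\tau$ is periodic. Then the $\tau$-grams at $i,\ldots,i+\tau/3$ are distinct. Given $\id(i)=y$, the number $Z$ of the other $\tau/3$ positions with $\id<y$ is a sum of $4$-wise independent indicators, with mean $\mu=\tau y/(3Q)$. Its fourth central moment is at most $\mu+3\mu^2$, so $\Pr[Z=0]\le\min(1,4/\mu^2)$. Averaging over $y$, the minimum is attained at $i$ with probability at most $1/Q+12/\tau$. The case of $i+\tau$ is symmetric.

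\myparagraph{Short and long positions} Let $a(i)$ be the first anchor strictly after $i$, and let $d_i=a(i)-i$. Call $i$ \emph{short} if $d_i\le2\tau$ and \emph{long} otherwise. The $4\tau$-gram at $i$ determines which case holds, and in the short case it determines $d_i$.

Let $i$ be long. By (D), some $j\in[i+\tau,i+3\tau)$ is periodic. Let $r$ be the end of the maximal interval of periodic positions that contains $j$. Then $r-\tau+1>i$ is an anchor, so $r\ge a(i)+\tau-1\ge i+3\tau$. Thus $a(i)+\tau-1$ is periodic, which rules out (b) for $a(i)$. So $a(i)$ has type (a), and $r=a(i)+\tau-1$.

Let $p_i$ be the shortest period of the $\tau$-gram at $i+3\tau$. We have shown that $T[i+3\tau..a(i)+2\tau-1)$ has period $p_i$ and that the next symbol breaks this period. Let $E_i$ be the infinite string that starts with the $4\tau$-gram at $i$ and continues with period $p_i$. It depends only on that $4\tau$-gram, and
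\begin{equation}\label{eq:long}
\text{the longest common prefix of $T_i$ and $E_i$ has length } d_i+2\tau-1\ge4\tau .
\end{equation}
The \emph{sign} of $i$ is negative if $T_i\prec E_i$, and positive otherwise.

\myparagraph{Classes} The \emph{label} of a short position $i$ is the string $T[i..a(i)+2\tau)$. The label of a long position $i$ consists of its $4\tau$-gram, its sign, and $d_i$. The positions with a given label form a \emph{class}. Classes have three properties.
\begin{itemize}
\item[(C1)] If $i$ and $j$ are in one class, then $T[i..a(i))=T[j..a(j))$. Hence $d_i=d_j$, and $T_i\prec T_j$ if and only if $T_{a(i)}\prec T_{a(j)}$.
\item[(C2)] Each class is an interval of $\SA$. Among long positions with the same $4\tau$-gram, the negative ones come first by increasing $d_i$, followed by the positive ones by decreasing $d_i$.
\item[(C3)] If $d_i\notin\{1,2\tau+1\}$, then the class of $i$ determines the class of $i+1$.
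\end{itemize}
For short positions, (C1) is immediate, and (C3) follows by deleting the first symbol of the label. If $T_j$ starts with the label of $i$, then the anchors in $(j,j+d_i]$ are at the same offsets as those in $(i,i+d_i]$. So the class consists of all suffixes with this prefix, which gives (C2).

For long positions, (C1) and (C2) follow from~\eqref{eq:long}. If $d_i\ge2\tau+2$, then $i+1$ is long, $p_{i+1}=p_i$, and $T_i$ agrees with $E_i$ on at least $4\tau+1$ symbols. So $E_{i+1}$ is $E_i$ without its first symbol, the sign is unchanged, and $d_{i+1}=d_i-1$. This gives (C3).

\myparagraph{The reduction} To sort the suffixes, we order the classes, sort the suffixes at the anchors, and then order each class by the anchors of its members. By (C3), the classes form a tree, and the last step is a wavelet tree construction. In~\cite{KK}, $\tau$ is so small that a substring of length $O(\tau)$ fits in a word, and the wavelet tree is binary. Here a $4\tau$-gram occupies $\Theta(\log n)$ words and the degree is unbounded.

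\section{Parallel Wavelet Trees of Any Degree and Height}\label{sec:wt}
The domain-decomposition approach~\cite{Fuentes,Labeit,Shun} cuts the sequence into $K$ pieces and concatenates their lists at every node. It pays $\Theta(K)$ per node, even when most of these lists are empty. We instead cut the sequence in half recursively, and pay only for concatenations of two non-empty lists.

An \emph{entry} is a pair $(x,j)$, where $j$ is at most the depth of $\Str[x]$. It stands for the occurrence of $x$ in $L_v$, where $v$ is the node of depth $j$ in the codeword of $x$. We allocate the $N$ entries with a prefix sum. It suffices to link each entry to the next one in its list. List ranking then gives the length of every list and the position of every entry, and a prefix sum lays out the lists.

A \emph{block} is an interval in the recursive halving of $[0,m)$. A node $v$ is \emph{shared} at a block $B$ with halves $B_0$ and $B_1$ if $L_v$ meets both halves. In that case $\max(L_v\cap B_0)$ and $\min(L_v\cap B_1)$ are consecutive in $L_v$. Conversely, two consecutive elements of $L_v$ arise in this way from exactly one block, the smallest that contains both. So the links correspond one-to-one to the shared pairs $(v,B)$, and there are fewer than $N$ of them.

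\myparagraph{Sorting the blocks} We compute preorder numbers and depths in the shape, and prepare it for lowest common ancestor queries. One run of Cole's merge sort orders the indices $x$ of every block by the preorder number of $\Str[x]$, with ties broken by $x$. (The resulting lists form a balanced binary wavelet tree in which positions and symbols have exchanged roles.)

\myparagraph{Finding the shared nodes} Let $y_0,\ldots,y_{g-1}$ be the sorted list of a block $B$. For $0<u<g$, let $\lambda_u$ be the depth of the lowest common ancestor of $\Str[y_{u-1}]$ and $\Str[y_u]$, and let $\lambda_0=\lambda_g=-1$. Subtrees are contiguous in preorder, so each set $L_v\cap B$ is a range of this list. For $l<r$, the range $y_l,\ldots,y_r$ equals $L_v\cap B$ for a node $v$ of depth $j$ exactly when
\begin{equation}\label{eq:range}
\max(\lambda_l,\lambda_{r+1})<j\le\min(\lambda_{l+1},\ldots,\lambda_r).
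\end{equation}
The upper bound says that the range has a common ancestor of depth $j$. The lower bound says that neither neighbor of the range lies below that ancestor.

The ranges for which~\eqref{eq:range} has a solution are the analogues of lcp-intervals~\cite{AKO}. To list them, for each $0<u<g$ we find the nearest indices $l<u$ and $r+1>u$ with values smaller than $\lambda_u$. We keep the range if $u$ is the leftmost minimum in $[l+1,r]$. Each such range is produced exactly once.

For every range, a range maximum query finds its largest index $x$ from $B_0$, and a range minimum query finds its smallest index $x'$ from $B_1$. If either does not exist, none of the corresponding nodes is shared, and we discard the range in constant work. Otherwise we link $(x,j)$ to $(x',j)$ for every $j$ that satisfies~\eqref{eq:range}.

A block takes $O(|B|)$ work plus constant work per link, and the block sizes sum to $O(m\log m)$. All blocks on all levels are processed simultaneously, with one prefix sum assigning processors to the links. We obtain the following theorem.

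\begin{theorem}\label{thm:wt}
Given a shape of any degree and height and the codewords of a sequence of $m$ elements, the lists $L_v$ of the wavelet tree can be computed deterministically in $O(N+m\log m)$ work and $O(\log N)$ depth, where $N$ is their total length.
\end{theorem}

\section{Parallel Suffix Tree Algorithm}\label{sec:main}
We now carry out the reduction of Section~\ref{sec:review}. We use one result that is proved independently in Section~\ref{sec:grams} (Theorem~\ref{thm:grams}). It chooses an order $\prec$ and sorts the positions by their $4\tau$-grams, with ties in arbitrary order. This fixes $\prec$ for the rest of the algorithm. That step and each step below take $O(n)$ work and $O(\log n)$ depth w.h.p.

\subsection{Constructing the suffix array}\label{sec:sa}

\myparagraph{Finding the anchors} For each multiple $j$ of $\tau/3$, one processor computes the shortest period $p$ of $T[j..j+2\tau/3)$ in $O(\tau)$ work, using the Knuth--Morris--Pratt failure function. This substring lies in the $\tau$-gram at every $i\in(j-\tau/3,j]$. By (P), such an $i$ is periodic if and only if $p\le\tau/3$ and its $\tau$-gram has period $p$, in which case $p$ is its shortest period. The test is one fingerprint comparison.

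Whether a position is an anchor under a given hash function can now be tested in $O(\tau)$ work. So we can choose a hash function that gives $m=O(n/\log n)$ anchors, as in Section~\ref{sec:prelims}. Range minimum queries on $\id$ identify all anchors, and a scan gives all $a(i)$. The sign of a long position $i$ is found by comparing $T[e]$ with $T[e-p_i]$, where $e=a(i)+2\tau-1$.

\myparagraph{Ordering the classes} We start from the positions sorted by $4\tau$-grams. Each group of long positions with a common $4\tau$-gram $X$ must be arranged as in (C2). Let $M_X$ be the largest $d_i$ in the group. We give position $i$ the key $d_i$ if it is negative and $2M_X+1-d_i$ if it is positive. Prefix sums over the values $2M_X$ shift the groups to disjoint ranges of keys.

We claim that $\sum_XM_X\le4\tau n$. Let $s'<s$ be consecutive anchors such that $[s',s)$ contains a long position. Then $s'$ is long, so $T[s'+3\tau..s+2\tau-1)$ has a period of at most $\tau/3$. This string contains the $4\tau$-gram of every long position in $[s'+3\tau,s)$. Hence the long positions in $[s',s)$ have at most $3\tau+\tau/3$ different $4\tau$-grams, and all of them have $d_i\le s-s'$. Charge each $M_X$ to an interval $[s',s)$ in which it is attained. An interval is charged at most $4\tau(s-s')$, which proves the claim.

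All keys are therefore $O(n\log n)$, and one unstable sort arranges all groups. Positions that are still tied belong to the same class. By (C2), each class now occupies the same interval as in $\SA$. We find the class boundaries by comparing the labels of neighbors, using fingerprints. We name each class by the index at which it starts.

\myparagraph{Sorting the anchors} Let $s_0<\cdots<s_{m-1}$ be the anchors in $[0,n)$, and let $R[t]$ be the name of the class of $s_t$. The string $T[s_{m-1}..a(s_{m-1}))$ contains $\$$, so by (C1) the symbol $R[m-1]$ occurs only once in $R$. If $R[t]\ne R[t']$, the names give the order of $T_{s_t}$ and $T_{s_{t'}}$. If $R[t]=R[t']$ and $t\ne t'$, then by (C1) this order is that of $T_{s_{t+1}}$ and $T_{s_{t'+1}}$. Thus the suffixes at the anchors are ordered like the suffixes of $R$.

We write each name with $\lceil\log n\rceil$ bits. This gives a binary string of length $O(n)$, which we pad with zeros to length at least $n$. We sort its suffixes~\cite{FM} and keep those that start at a name. The padding has no effect, because two suffixes of $R$ differ before either ends.

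\myparagraph{Ordering each class} We form a shape whose nodes are the classes and an extra root. The parent of the class of $i$ is the root if $d_i\in\{1,2\tau+1\}$, and is the class of $i+1$ otherwise. This is well defined by (C1) and (C3). It is a tree because $d_i$ decreases toward the root. An unstable sort by parent gives the child lists.

For consecutive anchors $s'<s$, we split the positions $s-1,s-2,\ldots,s'$ into a \emph{chain} of short positions and, if any remain, a chain of long positions. The classes along a chain form a downward path that starts at a child of the root. So each chain spells out a codeword. We list the chains in the suffix order of their anchors $s$ and apply Theorem~\ref{thm:wt}. There are at most $2m$ chains and at most $n+2m$ entries, so the work is $O(n+m\log m)=O(n)$.

For a class $v$, the list $L_v$ has one chain for each member $i$ of $v$, ordered by $T_{a(i)}$. The member is recovered by subtracting the common distance $d_i$ from the anchor. By (C1), this is the order of the members in $\SA$. Writing each list into the interval of its class completes the suffix array.

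\subsection{Constructing and verifying the tree}\label{sec:tree}
Let $\LCP[0]=0$ and $f(i)=i+\LCP[\ISA[i]]$. Kasai et al.~\cite{Kasai} observed that $f$ is non-decreasing: if $T_i$ shares $\ell\ge1$ symbols with a smaller suffix, then $T_{i+1}$ shares $\ell-1$ symbols with a smaller suffix. The condition $f(i)\ge t$ is one fingerprint comparison between $T_i$ and its predecessor in $\SA$. So the staircase routine computes $\LCP$.

Both arrays can be verified without randomness. We check that $\SA$ is a permutation, and set
\[
F[r]=T[\SA[r]],\qquad \Psi[r]=\ISA[(\SA[r]+1)\bmod n].
\]
Following~\cite{BK}, we check that the pairs $(F[r],\Psi[r])$ increase with $r$. The true suffix array passes this test. If it is passed, then $\ISA[i]<\ISA[j]$ implies either $T[i]\prec T[j]$, or $T[i]=T[j]$ and $\ISA[i+1]<\ISA[j+1]$. Repeating this up to the first mismatch gives $T_i\prec T_j$.

Next we check that $\LCP$ consists of non-negative integers and that, for $r\ge1$,
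\[
\LCP[r]=\begin{cases}0&\text{if }F[r-1]\ne F[r],\\
1+\min\{\LCP[u]:\Psi[r-1]<u\le\Psi[r]\}&\text{otherwise.}\end{cases}
\]
This takes one range minimum query per index. The true array satisfies these equations. It is the only solution, since the equations determine $\min(\LCP[r],t)$ for all $r\ge1$ by induction on $t$.

We restart if a check fails or if an attempt exceeds its work or depth bound. W.h.p.\ the first attempt succeeds. The suffix tree is the compacted trie built from $\SA$ and $\LCP$. Hashing the pairs (node, first symbol of an edge) lets us find a child in constant work. This proves our main theorem.

\begin{theorem}\label{thm:main}
With arbitrary concurrent writes, a Las Vegas algorithm constructs the suffix tree of a string of length $n$ over an integer alphabet in $O(n)$ work and $O(\log n)$ depth w.h.p. It also returns the arrays $\SA$ and $\LCP$. The children of each node, and both arrays, are ordered by an order of the alphabet that the algorithm chooses.
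\end{theorem}

\subsection{Variants and applications}\label{sec:variants}
All bounds in this subsection are in the model of Theorem~\ref{thm:main}.

\myparagraph{The natural order} To order the suffixes by the numerical values of the symbols, we sort the fewer than $2n$ edges of the suffix tree by the pair (parent, first symbol). An Euler tour then lists the leaves. Conversely, suppose that we are given $n$ integers below $n^c$, for a constant integer $c$. We write each as $c$ digits in base $n$, concatenate them, and append the symbol $n$. The suffixes that start at the first digits appear in the suffix array in the order of the integers.

\begin{theorem}\label{thm:order}
Constructing the suffix array over an integer alphabet in its natural order is equivalent to sorting integers of $O(\log n)$ bits. An instance of size $n$ of either problem reduces to one instance of size $O(n)$ of the other, with $O(n)$ additional work and $O(\log n)$ additional depth w.h.p.
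\end{theorem}

\myparagraph{LZ77 and common substrings} The longest common extension of two positions is a range minimum in $\LCP$. For a longest common substring of two strings, we join them with a new symbol and take the largest $\LCP$ value between neighbors that come from different strings.

For LZ77 we use the reduction of Shun and Zhao~\cite{SZ}, which is valid under any order of the alphabet. Let $z_i$ be the length of the longest prefix of $T_i$ that also starts at a position in $[0,i)$. It is attained at one of the two nearest entries of $\SA$, to the left and to the right of $i$, that are smaller than $i$. So all $z_i$ follow from nearest smaller values and range minima. The phrases start at the ancestors of $0$, other than the root $n$, in the tree where the parent of $i$ is $i+\max(1,z_i)$. An unstable sort gives the child lists of this tree, and an Euler tour identifies the ancestors.

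\begin{theorem}\label{thm:apps}
Over an integer alphabet, the LZ77 factorization (with self-references), a longest common substring of two strings of total length $n$, and a structure for constant-work longest common extension queries can each be computed in $O(n)$ work and $O(\log n)$ depth w.h.p.
\end{theorem}

\myparagraph{Compressed suffix arrays} Let $\sigma$ be the number of distinct symbols. We replace each symbol by its rank under $\prec$, using a prefix sum along $\SA$. The Burrows--Wheeler transform has the symbol $T[\SA[r]-1]$ at index $r$. Over the indices with $F[r]=c$, the values $\Psi[r]$ list the occurrences of $c$ in the transform from left to right. Thus we have the answers to all select queries on the transform without having sorted it stably.

We store them in the standard way~\cite{GV,Sadakane}. The integers $nF[r]+\Psi[r]<n\sigma$ increase with $r$. We pack their low $\lceil\log\sigma\rceil$ bits, and write the differences of their high parts in unary in at most $2n$ bits. A second bit sequence marks where $F$ changes. A third marks the indices $r$ for which $\SA[r]$ is a multiple of $\lceil\log n\rceil$, and we store those values of $\SA$. We add binary rank and select structures, which take $O(n/\log n)$ work and $O(\log n)$ depth to build~\cite[Theorem~5.1]{Shun}. Any other value of $\SA$ is found by applying $\Psi$ until a marked index is reached.

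\begin{theorem}\label{thm:csa}
For the string in which each symbol is replaced by its rank in the chosen order, a compressed suffix array of $n\log\sigma+O(n)$ bits can be constructed in $O(n)$ work and $O(\log n)$ depth w.h.p. It evaluates $F$, $\Psi$, and select on the Burrows--Wheeler transform in $O(1)$ work, and $\SA$ in $O(\log n)$ work.
\end{theorem}

\section{Parallel Sorting of Short Substrings}\label{sec:grams}
It remains to sort the positions by their $k$-grams for $k=O(\log n)$. Sorting by longer substrings also sorts by shorter ones, so we may assume that $k=q^2=\Theta(\log n)$ for an integer $q$.

We name the distinct symbols by hashing, and give each symbol $c$ an independent uniform \emph{priority} $\rho(c)\in[0,n)$. The order $\prec$ compares the pairs $(\rho(c),c)$. As in sampling-based sorting and semisorting~\cite{RR,GSSB}, we first use a random sample to reduce the problem to small groups.

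\subsection{Splitting into small groups}

\myparagraph{The dictionary} We sample each position independently with probability $1/k^2$. Let $\mathcal D$ consist of \emph{all substrings} of the sampled $k$-grams, together with the empty string. W.h.p.\ there are $O(n/k^2)$ samples, so these substrings number $O(n)$ even with repetitions. We hash their lengths and fingerprints.

A string of length at most $k$ that occurs at more than $G$ positions is missing from $\mathcal D$ with probability at most $e^{-G/k^2}$. There are at most $nk$ non-empty substrings of such lengths. So for a suitable $G=\Theta(k^2\log n)$, w.h.p.\ every string of length at most $k$ outside $\mathcal D$ has at most $G$ occurrences.

\myparagraph{Heads} Let $\ell_i\le k$ be the length of the longest prefix of $T_i$ in $\mathcal D$. A separate binary search for each $\ell_i$ would take $\Theta(n\log\log n)$ work. However, $\mathcal D$ is closed under deleting the first symbol, so $\ell_{i+1}\ge\ell_i-1$ and $i+\ell_i$ is non-decreasing. It is also closed under taking prefixes, so $\ell_i\ge\ell$ is tested by one lookup. The staircase routine therefore computes all $\ell_i$ in linear work.

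The \emph{head} of $i$ is the prefix of $T_i$ of length $\min(k,\ell_i+1)$. Every head has length $k$ or lies outside $\mathcal D$. Every proper prefix of a head is shorter than $k$ and lies in $\mathcal D$. So no head is a proper prefix of another, and positions with different heads are ordered by their heads.

Call the positions with a common head a \emph{group}. If the head has length $k$, all $k$-grams in the group are equal and the group needs no sorting. Otherwise the head is outside $\mathcal D$, and the group has at most $G$ positions. We call the latter groups \emph{small}.

\myparagraph{Ordering the heads} The heads and the strings of $\mathcal D$ form an uncompacted trie with $O(n)$ nodes. We name the nodes by hashing, and each node finds its parent by one lookup. An unstable sort by parent gives the number $g_v\le n$ of children of each node $v$.

The children must now be ordered by their last symbols. This is the only step that uses the randomness of $\prec$. Using a prefix sum, we give node $v$ a range of $g_v$ buckets. Its child with last symbol $c$ goes to bucket $\lfloor g_v\rho(c)/n\rfloor$ of this range. There are $O(n)$ buckets in total, so one unstable sort distributes all children.

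The trie does not depend on the priorities, and siblings end in different symbols. Hence each child of $v$ falls into a given bucket independently, with probability at most $\lceil n/g_v\rceil/n\le2/g_v$. By a Chernoff bound and a union bound, w.h.p.\ every bucket receives $O(\log n)$ children. We sort each bucket under $\prec$ as a small array.

An Euler tour gives the preorder numbers of the trie, which order the heads lexicographically. An unstable sort of the positions by these numbers puts the groups in their final order.

\subsection{Sorting the small groups}
We sort the small groups with two rounds of the signature technique of Andersson et al.~\cite{AHNR}. A $k$-gram is too long to be read once per position, so we compute signatures by sliding along the text.

\myparagraph{Signatures} Let $b=\lceil\log(2(kG)^3)\rceil=O(\log\log n)$, and let $h$ be a hash function reduced modulo $2^b$. Two different substrings of one length collide under $h$ with probability at most $2^{1-b}$. For $e\in\{1,q\}$, let $\sig_e(i)$ be the concatenation of the $q$ fields
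\[
h\bigl(T[i+je..i+(j+1)e)\bigr),\qquad j=0,\ldots,q-1 .
\]
A signature has $qb=o(\log n)$ bits. The first field in which two signatures differ is found in constant work, from the highest set bit of their exclusive or.

We obtain $\sig_e(i+e)$ from $\sig_e(i)$ by one shift and one evaluation of $h$. A processor that handles $k$ consecutive positions computes the first $e$ signatures directly in $O(eq)=O(k)$ work, and each of the others in constant work. Thus all signatures take $O(n)$ work and $O(\log n)$ depth.

A small group is \emph{good} if $h$ is injective on the symbols that occur in its $k$-grams, and also on the $q$-grams that occur in them. There are at most $kG$ of each. So a group fails to be good with probability at most $(kG)^22^{1-b}\le1/(kG)$. One group can be tested by comparing all pairs, in polylogarithmic work and $O(\log n)$ depth. Before computing the signatures, we therefore choose $h$ as in Section~\ref{sec:prelims}, so that w.h.p.\ at most $8n/(kG)$ positions lie in small groups that are not good.

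\myparagraph{Sorting} Consider a small group of size $g$. We sort it by $\sig_q$ as a small array. We then build the compacted trie of the signatures, viewed as strings of $q$ fields, with equal signatures in one leaf. If the group is good, this is the compacted trie of its $k$-grams, viewed as strings of $q$ consecutive $q$-grams, except that siblings may be in the wrong order.

To order the children of a node of string depth $j$, we take one position $i$ below each child and sort the $q$-grams at the positions $i+jq$. These subproblems have size at most $g$ each and total size at most $2g$. We solve them in the same way with $\sig_1$. This leaves sets of single symbols, of total size at most $4g$, which we sort under $\prec$ as small arrays. Euler tours of the second-round tries, and then of the first-round trie, give the order of the group.

The procedure takes $O(g)$ work and $O(\log n)$ depth on every small group, with any remaining ties broken arbitrarily. Its result is correct if the group is good.

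\myparagraph{Repairing the other groups} We test each position $i$ against its successor $i'$ in the computed order of its group. The pair passes if the two $k$-grams are equal. Otherwise, let $j$ be the first field in which $\sig_q(i)$ and $\sig_q(i')$ differ. Let $j'$ be the first field in which $\sig_1(i+jq)$ and $\sig_1(i'+jq)$ differ, and let $\ell=jq+j'$. The pair passes if both fields exist, the $\ell$-grams at $i$ and $i'$ are equal, and $T[i+\ell]\prec T[i'+\ell]$. With fingerprints, the test takes constant work.

A group in which all pairs pass is sorted, and all pairs pass in a good group. We sort each remaining group by comparing all pairs of its $k$-grams symbol by symbol and counting ranks, with ties broken by position. This takes $O(kG)$ work per position and $O(\log n)$ depth. At most $8n/(kG)$ positions are involved, so the total work is $O(n)$. This gives the theorem used in Section~\ref{sec:main}.

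\begin{theorem}\label{thm:grams}
Let $k=O(\log n)$. With arbitrary concurrent writes, the positions of a string of length $n$ over an integer alphabet can be sorted by their $k$-grams, under the order given by random priorities, in $O(n)$ work and $O(\log n)$ depth. Ties are left in arbitrary order. The result is correct, and the bounds hold, w.h.p.\ over the priorities and the other random choices.
\end{theorem}

\section{Conclusion}
With randomization and concurrent writes, suffix trees over integer alphabets can be built in linear work and logarithmic depth. General integer sorting is needed only to arrange siblings in a prescribed order, and whether it has a linear-work algorithm of polylogarithmic depth remains open. Our wavelet tree algorithm is deterministic, but the sorting of short substrings is not, and we do not know a deterministic algorithm with the bounds of Theorem~\ref{thm:main}. Our construction of the compressed suffix array stores arrays of $n$ words. It would be interesting to reduce its working space to $O(n\log\sigma)$ bits for all $\sigma$.

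\end{document}
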